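# A Sharp Delay Threshold for Optimization Based QoS Routing with Stale Implicit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the QoS routing algorithm of Lin and Shroff when the implicit costs of the links reach the routers late. The algorithm performs $K$ dual updates for each primal update, and relaxes the primal update by a factor of at most $\beta\le1$. We allow the costs to have arbitrary time-varying ages of at most $D$ dual updates. We assume that loads are measured exactly, and that all classes perform each primal update together, using one common, possibly stale, cost vector. We show that a sufficiently small stepsize guarantees convergence on every network if and only if $\beta D<K$. For $D\ge1$, the largest normalized stepsize with this guarantee is $(1-\beta D/K)_+^2/D$, up to absolute constant factors. We also show that the common cost vector cannot be dispensed with: for every $K$ and $\beta$, there is a network on which a disagreement of one time slot can prevent convergence at all small stepsizes.

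## 1 Introduction

Quality of Service (QoS) routing decisions are usually based on link state information that is out of date. Lin and Shroff [7] proposed an optimization based approach that is meant to be insensitive to this problem. Each link maintains an implicit cost, and each class of users computes its routing probabilities from these costs. Since the objective function is not strictly concave, each class adds a proximal term to its local problem. The center of this term is moved (the *primal update*) after every $K$ updates of the costs (the *dual updates*).

The main theorem of [7], its Proposition 2, states that this algorithm converges for every $K\ge1$ if the stepsize is small enough. It assumes that every class knows the current costs. Section 4 of [7] suggests that infrequent advertisement of the costs affects only the speed of convergence, and a proof under asynchronous computation is listed as future work.

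In this paper, we extend the theorem to costs that are up to $D$ dual updates old, and we find exactly how far it extends. Let $\beta\le1$ bound the relaxation factors of the primal update, and let $\rho$ be the normalized stepsize defined in (3) below. Our results are the following.

(1) Suppose that the classes share one cost vector at each primal update. If $D\ge1$ and $\beta D<K$, the algorithm converges whenever $\rho\le(1-\beta D/K)^2/(625D)$. For $D=0$, the condition $\rho<1$ suffices.

(2) For $D\ge1$, this condition is optimal up to an absolute constant factor, uniformly in $K$, $\beta$ and $D$. If $\beta D\ge K$, then no positive bound on the stepsize guarantees convergence, even for a single link.

(3) If the classes may disagree about the costs at the primal update, even by one slot, then no choice of $K$, $\beta$ and stepsize bound works for all networks.

For the basic algorithm ($\beta=1$), the resulting rule is simple: *the number of dual updates per primal update should exceed the age of the information.*

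### 1.1 Related Work

The closest work is [7] and its companion paper [8], which also treats continuous time and measurement noise. Without delays, the case $K=\beta=1$ is an instance of the primal-dual fixed point method of Chen, Huang and Zhang [4], whose theorem gives the condition $\rho<1$. Chen and Loris [3] obtain the same condition for every $K$, for a variant that averages the inner primal iterates. These convergence results use current information.

Delays are well understood when the dual function is smooth. In the partially asynchronous model of Bertsekas and Tsitsiklis [2, Chapter 7], any bounded delay can be offset by a small stepsize. Low and Lapsley [9] prove such a result for single-path flow control with strongly concave utilities. Our descent inequality (7) is the standard estimate from this literature. It does not suffice here, because the primal update keeps changing the dual function.

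Voice [11] studies the local stability of multi-path dual controllers with propagation delays. Latafat and Patrinos [6] analyze primal-dual methods with delays in the linear coupling under strong convexity assumptions. The splitting methods in [5, 10] tolerate any bounded delay, but they use different update rules. To our knowledge, the threshold $\beta D=K$ and the matching stepsize bounds are new.

Our proof starts from the weighted distance to a stationary point that is used in [7], and combines it with function values. A combination of this kind is used by Banert, Upadhyaya and Giselsson [1] for the undelayed Chambolle–Pock method with reduced extrapolation.

Section 2 describes the model, and Section 3 presents the results. We discuss implementation in Section 4 and then conclude. The proofs are in the Appendix.

## 2 QoS Routing with Stale Implicit Costs

### 2.1 The Model

We use the model of [7]. Link $l$ has capacity $R^l>0$. Class $i$ has arrival rate $\lambda_i$, mean holding time $1/\mu_i$, bandwidth $r_i$ and revenue $v_i$, all positive. We set $H^l_{ij}=1$ if path $j$ of class $i$ uses link $l$, and $H^l_{ij}=0$ otherwise. The routing probabilities of class $i$ lie in $\Omega_i=\{p_i\ge0:\sum_jp_{ij}\le1\}$, and $\Omega=\prod_i\Omega_i$. The problem is

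$$
\max_{p\in\Omega}\ \sum_i\frac{\lambda_i}{\mu_i}v_iU_i\Big(\sum_jp_{ij}\Big)
\quad\text{subject to}\quad
\sum_{i,j}\frac{\lambda_i}{\mu_i}r_iH^l_{ij}p_{ij}\le R^l\ \text{ for all }l. \tag{1}
$$

Each $U_i$ is concave and upper semicontinuous on $[0,1]$, and finite on $(0,1]$. This covers both $U_i(p)=p$ and $U_i(p)=\ln p$.

A *stationary point* is a pair $(y^*,q^*)$ consisting of a solution of (1) and a vector of Lagrange multipliers for the capacity constraints. This is equivalent to the definition in [7]. A stationary point exists, because $\Omega$ is compact and any small positive $p$ is strictly feasible.

### 2.2 The Distributed Algorithm

Fix $\nu_i>0$. Given a cost vector $q$ and a center $y_i$, class $i$ computes

$$
P_i(q,y_i)=\operatorname*{argmax}_{p_i\in\Omega_i}\Big\{v_iU_i\Big(\sum_jp_{ij}\Big)-r_i\sum_{j,l}p_{ij}H^l_{ij}q^l-\frac{\nu_iv_i}{2}\|p_i-y_i\|^2\Big\}.
$$

Fix integers $K\ge1$ and $D\ge0$, stepsizes $\alpha^l>0$, and relaxation factors $0<\beta_i\le\beta\le1$. Time is slotted, and *round* $t$ consists of the slots $n=tK,\dots,tK+K-1$.

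A *view at time $n$* is any vector whose $l$-th entry is $q^l(m_l)$ for some $m_l\in\{n-D,\dots,n\}$. The initial values $y(0)\in\Omega$ and $q(-D),\dots,q(0)\ge0$ are arbitrary.

**Algorithm $\mathcal A_D$.** In round $t$:

- A1) In each slot $n$, each class $i$ takes its own view $\tilde q_i(n)$ at time $n$ and uses $p_i(n)=P_i(\tilde q_i(n),y_i(t))$. Each link then sets
$$
q^l(n+1)=\Big[q^l(n)+\alpha^l\Big(\sum_{i,j}\frac{\lambda_i}{\mu_i}r_iH^l_{ij}p_{ij}(n)-R^l\Big)\Big]^+. \tag{2}
$$
- A2) All classes take one common view $\hat q(t)$ at time $(t+1)K$, which we call the *snapshot*. They set
$$
z_i(t)=P_i(\hat q(t),y_i(t)),\qquad y_i(t+1)=y_i(t)+\beta_i\big(z_i(t)-y_i(t)\big).
$$

The ages may be chosen by an adversary, and the entries of a snapshot need not have the same age. For $D=0$ and $\beta_i=1$, this is Algorithm $\mathcal A$ of [7]. The relaxation factors come from Appendix B of [7].

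We say that the algorithm *converges* if $y(t)\to y^*$ and $q(n)\to q^*$ for some stationary point $(y^*,q^*)$.

Let $\mathcal L$ be the largest number of links on a path, and let $\mathcal S$ be the largest number of paths through a link. The *normalized stepsize* is

$$
\rho=\mathcal{SL}\,\max_l\alpha^l\,\max_i\frac{\lambda_ir_i^2}{\mu_i\nu_iv_i}. \tag{3}
$$

In this notation, the conditions of [7] for finite $K$ are $D=0$ together with $\rho<1/2$ if $K=1$, and $\rho<4/(5K(K+1))$ if $K>1$.

## 3 Convergence with Stale Implicit Costs

Throughout the paper, $s_+=\max\{s,0\}$ and

$$\kappa=1-\frac{\beta D}{K}.$$

### 3.1 A Sufficient Condition

**Proposition 1** *Suppose that either $D=0$ and $\rho<1$, or*

$$
D\ge1,\qquad \beta D<K,\qquad \rho\le\frac{\kappa^2}{625D}.
$$

*Then Algorithm $\mathcal A_D$ converges for all initial values and all choices of views and snapshots.*

The proof is in Appendix A. We sketch the idea for small stepsizes and a common factor $\beta$. Let $\delta$ be the suitably scaled difference $z(t)-y(t)$. On average, the proximal term lowers the weighted squared distance to a stationary point by about $2K\|\delta\|^2$ per round. A stale snapshot raises it by up to about $2D$ times the decrease of the dual function in the round. In the long run, the dual function can fall only as much as the primal updates raise it, which is about $\beta\|\delta\|^2$ per round. The net decrease is thus about $2(K-\beta D)\|\delta\|^2$.

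*Remark:* The allowed stepsize does not shrink as $K$ grows. In particular, the case $D=0$ gives the $O(1)$ stepsizes conjectured in [7]. We have not tried to optimize the constants $1$ and $625$.

### 3.2 Sharpness

Let $\mathcal N$ be the network with one link, one class and one path, in which $\lambda=\mu=r=v=\nu=1$, $U(p)=p$, $R=1/2$, and the relaxation factor is $\beta$. Here $\rho=\alpha$, and the only stationary point is $(1/2,1)$.

**Proposition 2** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $D\ge1$, and suppose that either*

*1) $\rho=1/\lceil D/2\rceil$, or*

*2) $\kappa\le1/2$ and $C_0\kappa_+\le\sqrt{\rho K/\beta}\le\varepsilon_0$.*

*Then there are initial values, views and snapshots for which Algorithm $\mathcal A_D$ does not converge on $\mathcal N$.*

The proof is in Appendix B. When $\beta D\ge K$, Part 2 covers every sufficiently small stepsize.

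Let $\rho^*(K,\beta,D)$ be the supremum of the numbers $\bar\rho\ge0$ such that $\rho<\bar\rho$ implies convergence for all networks, relaxation factors $\beta_i\le\beta$, initial values, views and snapshots.

**Corollary 3** *There is an absolute constant $C$ such that, for all $K\ge1$, $0<\beta\le1$ and $D\ge1$,*

$$
\frac{1}{625D}\Big(1-\frac{\beta D}{K}\Big)_+^2\ \le\ \rho^*(K,\beta,D)\ \le\ \frac{C}{D}\Big(1-\frac{\beta D}{K}\Big)_+^2 .
$$

**Proof:** The lower bound is Proposition 1. For the upper bound, let $\kappa_0=\min\{1/2,\varepsilon_0/C_0\}$ and apply Proposition 2. If $\kappa\le0$, Part 2 gives $\rho^*=0$. If $0<\kappa\le\kappa_0$, Part 2 gives $\rho^*\le C_0^2\kappa^2\beta/K\le C_0^2\kappa^2/D$. If $\kappa>\kappa_0$, Part 1 gives $\rho^*\le2/D\le2\kappa^2/(\kappa_0^2D)$. *Q.E.D.*

### 3.3 The Role of the Common Snapshot

Proposition 1 lets the classes disagree about the costs in step A1. The next result shows that the same freedom cannot be given in step A2.

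**Proposition 4** *Fix $K\ge1$ and $0<\beta\le1$, and let $\beta_i=\beta$. Suppose that step A1 uses current costs, but that in step A2 each class uses its own view, with ages $0$ or $1$. There is a network on which, for every sufficiently small common stepsize, some initial values and some choice of these views lead to nonconvergence.*

The proof is in Appendix C. The network depends on $K/\beta$.

## 4 Implementational Issues

A common snapshot can be obtained from time stamps. Suppose that each link advertises its cost at least once every $P$ slots, and that an advertisement reaches all ingress routers within $P'$ slots. In step A1, each router uses the latest values it has received. In step A2, it uses, for each link, the latest advertisement that is at least $P'$ slots old. All routers then select the same vector, and the model applies with $D=P+P'$.

Constant measurement delays are also covered. Suppose that link $l$ observes its load $E_l$ slots late. The shifted sequence $q^l(n+E_l)$ then obeys (2), so it suffices to add $\max_lE_l$ to $D$.

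Any given $D\ge1$ can be accommodated by taking $K/\beta\ge2D$ and $\rho\le1/(2500D)$. By Corollary 3, a further increase of $K/\beta$ improves the safe stepsize by at most a constant factor.

## 5 Conclusion and Future Work

We have extended the convergence theorem of Lin and Shroff to stale implicit costs. With a common snapshot at each primal update, small stepsizes guarantee convergence exactly when $\beta D<K$, and for $D\ge1$ the safe stepsize is determined up to an absolute constant.

These are worst-case statements, and a particular network or delay pattern may tolerate more. Three questions remain: (1) the exact value of $\rho^*$; (2) conditions on the topology under which the snapshot need not be common; and (3) the combined effect of delays and measurement noise.

## 6 Appendix

## A Proof of Proposition 1

### A.1 Preliminaries

We first rescale the variables. Let $x_{ij}=\sqrt{\lambda_i\nu_iv_i/\mu_i}\,p_{ij}$, scale $y$ and $z$ in the same way, and divide $q^l$ by $\sqrt{\alpha^l}$. From now on, time is written as a subscript. Define

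$$
M_{l,ij}=H^l_{ij}\,r_i\sqrt{\frac{\alpha^l\lambda_i}{\mu_i\nu_iv_i}},\qquad b^l=\sqrt{\alpha^l}R^l .
$$

The entries of $M$ lie in $[0,\sqrt{\rho/(\mathcal{SL})}]$. Since $\|M\|^2$ is at most the largest row sum times the largest column sum, $\|M\|^2\le\rho$.

Let $f(x)$ be the objective of (1), set to $-\infty$ outside the image of $\Omega$. Let $F(x,q)=f(x)-\langle q,Mx-b\rangle$, and let $F^*$ be the optimal value of (1). Stationary points are the saddle points of $F$, so

$$F(x,q^*)\le F^*\le F(y^*,q)\quad\text{for all }x\text{ and all }q\ge0.$$

The proximal map $X(w)=\operatorname{argmax}_x\{f(x)-\frac12\|x-w\|^2\}$ is nonexpansive. Let $B$ be the diagonal matrix of the relaxation factors, and write $\|x\|_B^2=x^TBx$. For a slot $n$ of round $t$, the algorithm becomes

$$
\begin{aligned}
x_n&=X(y_t-c_n), & g_n&=Mx_n-b, & q_{n+1}&=[q_n+g_n]^+,\\
z_t&=X(y_t-M^T\hat q_t), & \delta_t&=z_t-y_t, & y_{t+1}&=y_t+B\delta_t .
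\end{aligned}
$$

Here the class-$i$ block of $c_n$ is the class-$i$ block of $M^T\tilde q_i(n)$. Let

$$
\Delta_n=q_{n+1}-q_n,\qquad u_n=\|\Delta_n\|,\qquad a_n=\langle g_n,\Delta_n\rangle,\qquad u[m,n)=\sum_{m\le j<n}u_j .
$$

Since $\Delta_n^l=\max\{g_n^l,-q_n^l\}$, we have

$$(\Delta_n^l)^2\le g_n^l\Delta_n^l\le(g_n^l)^2. \tag{4}$$

The vectors $x_n,y_t,z_t$ stay in a compact set. Hence $g_n$, $u_n$ and $a_n$ are bounded.

Suppose that two path-cost vectors $c,c'$ are formed from link costs read at times in $[m,n]$. Since $M\ge0$, we have $|c-c'|\le M^T\sum_{m\le j<n}|\Delta_j|$ entrywise. Therefore

$$\|c-c'\|\le\sqrt\rho\,u[m,n). \tag{5}$$

Finally, define

$$
\Phi_t(c)=\max_x\Big\{f(x)-\langle c,x\rangle-\tfrac12\|x-y_t\|^2\Big\},\qquad G_t(q)=\Phi_t(M^Tq)+\langle b,q\rangle .
$$

Thus $G_t$ is the dual function of round $t$. The function $\Phi_t$ is convex, and its gradient $-X(y_t-c)$ is 1-Lipschitz. As a function of $y_t$, the value $\Phi_t(c)$ is concave, with gradient $X(y_t-c)-y_t$.

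### A.2 Two Lemmas

Fix a stationary point, and let

$$
Z_t=K\|y_t-y^*\|^2_{B^{-1}}+\|q_{tK}-q^*\|^2,\qquad
h_t=\sum_{n=tK}^{tK+K-1}\|x_n-y_t\|^2+K\big(\|\delta_t\|^2-\|\delta_t\|_B^2\big).
$$

Whenever a round $t$ is under discussion, we write $N=(t+1)K$.

**Lemma 5** *For every round $t$ with $N\ge D$, and every slot $n$ of that round,*

$$
Z_{t+1}-Z_t+h_t\le\sum_{j=tK}^{N-1}\Big\{2G_t(\hat q_t)-2G_t(q_{j+1})-u_j^2+\rho\,u[j-D,j+1)^2\Big\}, \tag{6}
$$

$$
G_t(q_n)-G_t(q_{n+1})\ge a_n-e_n,\quad\text{where } e_n=\frac\rho2\Big((D+1)u_n^2+\sum_{j=n-D}^{n-1}u_j^2\Big), \tag{7}
$$

$$
G_t(\hat q_t)-G_t(q_N)\le\sum_{j=N-D}^{N-1}\Big\{a_j+\rho\,u_j\,u[N-2D,N)+\sqrt\rho\,u_j\|y_t-y_{\lfloor j/K\rfloor}\|\Big\}, \tag{8}
$$

$$
G_{t+1}(q_N)-G_t(q_N)\le\|\delta_t\|_B^2+\sqrt\rho\,\|B\delta_t\|\,u[N-D,N). \tag{9}
$$

**Proof:** The projection inequality and the saddle point property give

$$
\begin{aligned}
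\|q_{n+1}-q^*\|^2-\|q_n-q^*\|^2&\le2\langle q_{n+1}-q^*,g_n\rangle-u_n^2\\
&\le2F^*-2F(x_n,q_{n+1})-u_n^2 .
\end{aligned}
$$

Since $\nabla\Phi_t$ is 1-Lipschitz, an expansion at $c_n$ gives

$$
G_t(q_{n+1})\le F(x_n,q_{n+1})-\tfrac12\|x_n-y_t\|^2+\tfrac12\|M^Tq_{n+1}-c_n\|^2 .
$$

By strong concavity of the function that $z_t$ maximizes,

$$G_t(\hat q_t)\ge F^*-\tfrac12\|y^*-y_t\|^2+\tfrac12\|y^*-z_t\|^2.$$

Hence

$$
\begin{aligned}
\|y_{t+1}-y^*\|_{B^{-1}}^2-\|y_t-y^*\|_{B^{-1}}^2
&=\|z_t-y^*\|^2-\|y_t-y^*\|^2-\|\delta_t\|^2+\|\delta_t\|_B^2\\
&\le2G_t(\hat q_t)-2F^*-\|\delta_t\|^2+\|\delta_t\|_B^2 .
\end{aligned}
$$

Adding $K$ times this inequality to the $K$ dual inequalities, and using (5), we obtain (6).

For (7), integrate $\nabla G_t$ along the segment from $q_n$ to $q_{n+1}$:

$$
\begin{aligned}
G_t(q_n)-G_t(q_{n+1})&=a_n+\int_0^1\big\langle X\big(y_t-M^T(q_n+s\Delta_n)\big)-x_n,\ M^T\Delta_n\big\rangle\,ds\\
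&\ge a_n-\rho\,u_n\big(u[n-D,n)+u_n/2\big)\ \ge\ a_n-e_n .
\end{aligned}
$$

For (8), write $q_N-\hat q_t=\sum_{j=N-D}^{N-1}\Pi_j\Delta_j$, where $\Pi_j$ keeps the links whose snapshot entry was read at time $j$ or earlier. By convexity,

$$
\begin{aligned}
G_t(\hat q_t)-G_t(q_N)&\le\langle Mz_t-b,\ q_N-\hat q_t\rangle\\
&=\sum_j\big\{\langle g_j,\Pi_j\Delta_j\rangle+\langle z_t-x_j,M^T\Pi_j\Delta_j\rangle\big\}.
\end{aligned}
$$

The first inner product is at most $a_j$ by (4). The second is bounded using (5) and the nonexpansiveness of $X$.

Finally, by concavity in the center, the left side of (9) is at most $\langle X(y_t-M^Tq_N)-y_t,\,B\delta_t\rangle$. By (5), $X(y_t-M^Tq_N)$ is within $\sqrt\rho\,u[N-D,N)$ of $z_t$. *Q.E.D.*

The next lemma bounds the later progress of the dual updates by any one earlier step, up to the variation of the loads. It is needed to reach the exact threshold.

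**Lemma 6** *Let $0\le j<m$. For $j<n<m$, suppose that $\|g_n-g_j\|\le\Gamma$, and let $0\le w_n\le\bar w$. Then*

$$
\sum_{j<n<m}w_na_n\le\Big(\sum_{j<n<m}w_n\Big)(u_j^2+2u_j\Gamma)+\bar w\,(m-j-1)\,\Gamma^2 .
$$

**Proof:** Fix a link $l$, and let $\xi_n=g_n^l-g_j^l$. If $\Delta_j^l=g_j^l$, then (4) gives $g_n^l\Delta_n^l\le(|\Delta_j^l|+|\xi_n|)^2$.

Otherwise, $q_{j+1}^l=0$ and $g_j^l<0$. Let $\sigma=\sum_{j<n<m}g_n^l\Delta_n^l$, which is a sum of nonnegative terms. By (4),

$$
\sigma=g_j^lq_m^l+\sum_n\xi_n\Delta_n^l\le\Big(\sum_n\xi_n^2\Big)^{1/2}\sigma^{1/2},
$$

so $\sigma\le\sum_n\xi_n^2$. In both cases,

$$
\sum_nw_ng_n^l\Delta_n^l\le\sum_nw_n\big((\Delta_j^l)^2+2|\Delta_j^l||\xi_n|\big)+\bar w\sum_n\xi_n^2 .
$$

Now sum over $l$ and apply the Cauchy–Schwarz inequality. *Q.E.D.*

### A.3 Summability

We show that

$$
\sum_nu_n^2<\infty,\qquad\sum_t\|\delta_t\|^2<\infty,\qquad\sum_t(Z_{t+1}-Z_t)_+<\infty. \tag{10}
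$$

#### A.3.1 $D=0$

Here $\hat q_t=q_N$. By (4) and (7), $G_t(q_n)$ does not increase during the round. Thus (6) gives

$$Z_{t+1}-Z_t+h_t\le-(1-\rho)\sum_{n=tK}^{N-1}u_n^2.$$

Since $\|\delta_t\|\le\|x_{N-1}-y_t\|+\sqrt\rho\,u_{N-1}$, (10) follows.

#### A.3.2 $D\ge1$

Let

$$\varepsilon=\sqrt{\rho D}\le\frac{\kappa}{25},\qquad\Lambda=\min\{K,2D\},\qquad\tau=\Lambda/\beta .$$

By checking the two possible values of $\Lambda$, we see that

$$D\le\tau,\qquad\Lambda\le\tau,\qquad2(\tau-D)\ge\kappa\tau\ge25\varepsilon\tau. \tag{11}$$

For a slot $j$, let $\pi_j=j\bmod K$ and $k_j=(j+D)\bmod K$. We will often use the following count:

$$
\text{slot }j\text{ lies in }[N-m,N)\text{ for exactly }\Big\lfloor\frac{\pi_j+m}{K}\Big\rfloor\le\frac mK+1\text{ rounds.} \tag{12}
$$

Fix a horizon $T$. With sums over $0\le t<T$ and $0\le j<TK$, define

$$
S_u=\sum u_j^2,\qquad S_a=\sum a_j,\qquad S_\delta=\sum\|\delta_t\|_B^2,
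$$

$$
S_\pi=\sum\pi_ju_j^2,\qquad S_k=\sum(k_j-\Lambda)_+u_j^2 .
$$

We write $\preceq$ for an inequality that holds up to an additive constant independent of $T$. Since all summands are bounded, a bounded number of terms at either end affects only this constant. In particular, we may leave out the rounds with $N<4D$. Note also that $\sum\|B\delta_t\|^2\le\beta S_\delta$.

*Step 1: The dual progress is bounded by the primal movement.* We have $G_t(q)\ge F^*-\frac12\|y_t-y^*\|^2$ for $q\ge0$, so $G_t$ is bounded below uniformly in $t$. Sum (7) and (9) along the trajectory. Using (12) and $\beta(D/K+1)\le2$, we get

$$S_a\preceq S_\delta+\tfrac32\varepsilon^2S_u+\sqrt2\,\varepsilon\sqrt{S_uS_\delta}.$$

Since $S_u\le S_a$ by (4), and $\varepsilon\le1/25$, it follows that

$$S_u\le S_a\preceq(1+2\varepsilon)S_\delta\le1.08\,S_\delta. \tag{13}$$

*Step 2: Summing the distance inequality.* In (6), substitute

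$$
\sum_{j=tK}^{N-1}\big[G_t(\hat q_t)-G_t(q_{j+1})\big]=K\big[G_t(\hat q_t)-G_t(q_N)\big]-\sum_{j=tK}^{N-1}\pi_j\big[G_t(q_j)-G_t(q_{j+1})\big].
$$

Apply (7) and (8), and sum over $t$. By (12), the total coefficient of $a_j$ is

$$2K\lfloor(\pi_j+D)/K\rfloor-2\pi_j=2(D-k_j).$$

Since $Z_T\ge0$, we obtain

$$
\sum_th_t\preceq\sum_j\big[2(D-k_j)a_j-u_j^2\big]+E_1+E_2+E_3+E_4, \tag{14}
$$

where

$$
\begin{aligned}
E_1&=\rho\sum_ju[j-D,j+1)^2\ \preceq\ 4\varepsilon^2DS_u,\\
E_2&=2\sum_n\pi_ne_n\ \preceq\ 3\varepsilon^2(S_\pi+DS_u),\\
E_3&=2K\rho\sum_tu[N-D,N)\,u[N-2D,N)\ \preceq\ 3\varepsilon^2(S_\pi+2DS_u),\\
E_4&=2K\sqrt\rho\sum_t\sum_{j=N-D}^{N-1}u_j\|y_t-y_{\lfloor j/K\rfloor}\|\ \preceq\ 2\varepsilon D\sqrt{S_uS_\delta}.
\end{aligned}
$$

The bound on $E_1$ is the Cauchy–Schwarz inequality. For $E_2$, we used $\pi_n\le\pi_j+D$ for $n-D\le j\le n$. For $E_3$, we used the Cauchy–Schwarz inequality and (12).

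In $E_4$, only the pairs $(t,j)$ with $j<tK$ contribute. Let $m=\lceil D/K\rceil-1\le D/K$. Each $j$ occurs in at most $m$ such pairs, and each $t$ in at most $D$. For each pair, $\|y_t-y_{\lfloor j/K\rfloor}\|\le\sum_{s=t-m}^{t-1}\|B\delta_s\|$. Hence

$$E_4\preceq2K\sqrt\rho\,\sqrt{mS_u}\,\sqrt{Dm^2\beta S_\delta},$$

and the stated bound follows from $Km\le D$ and $\beta m\le1$.

*Step 3: Bounding the error terms.* We claim that

$$S_\pi\preceq4S_k+8DS_u. \tag{15}$$

This is clear if $K\le2D$. Suppose that $K>2D$, so that $\Lambda=2D$ and the slots in $[N-2D,N)$ share the center $y_t$. For $j\in[N-2D,N-D)$, apply Lemma 6 with $m=N$, weight $1$ on $[N-D,N)$, weight $0$ elsewhere, and $\Gamma=\rho\,u[N-3D,N)$. This gives

$$\sum_{n=N-D}^{N-1}u_n^2\le2Du_j^2+3D\Gamma^2.$$

Averaging over $j$,

$$
\sum_{n=N-D}^{N-1}u_n^2\le2\sum_{j=N-2D}^{N-D-1}u_j^2+9\varepsilon^4\sum_{j=N-3D}^{N-1}u_j^2 .
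$$

We multiply this by $K$ to bound the contribution of the last $D$ slots of the round to $S_\pi$. In the first sum on the right, $K\le k_j+D\le(k_j-\Lambda)_++3D$. For a slot that is not among the last $D$ of its round, $\pi_j=k_j-D\le(k_j-\Lambda)_++D$. Together with (12), this gives

$$S_\pi\preceq3S_k+7DS_u+9\varepsilon^4(S_\pi+3DS_u),$$

which implies (15). By (13), (15) and $\varepsilon\le1/25$,

$$
E_1+\dots+E_4\preceq24\varepsilon^2S_k+61\varepsilon^2DS_u+\varepsilon D(S_u+S_\delta)\preceq S_k+5\varepsilon\tau S_\delta. \tag{16}
$$

*Step 4: Averaging the coefficients in (14).* We show that

$$
\sum_j\big[2(D-k_j)a_j-u_j^2\big]\preceq(2D-\Lambda)S_a-2S_k+7.2\,\varepsilon\tau S_\delta. \tag{17}
$$

Let $\omega_k=(\Lambda-2k)_+$. Since $a_j\ge u_j^2$, the left side of (17) is at most

$$
(2D-\Lambda)S_a+\sum_j\omega_{k_j}a_j-\sum_j\big(1+(2k_j-\Lambda)_+\big)u_j^2. \tag{18}
$$

For round $t$, let $s=N-D$, so that $k_s=0$. Let $\Gamma_t$ be the largest value of $\|g_n-g_j\|$ over the slots $n,j$ in the window $[s-\Lambda,\ s+\lceil\Lambda/2\rceil)$.

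For $i=1,\dots,\Lambda$, apply Lemma 6 with $j=s-i$ and $m=s+\lceil\Lambda/2\rceil$. Put weight $\omega_k$ on slot $s+k$ for $k\ge0$, and weight $0$ on the slots before $s$. Note that

$$\sum_{i=1}^\Lambda(1+\omega_i)=\sum_{k\ge0}\omega_k,\qquad 1+\omega_i\le\Lambda\quad(i\ge1).$$

Averaging the $\Lambda$ inequalities with weights proportional to $1+\omega_i$ therefore gives

$$
\sum_{k\ge0}\omega_ka_{s+k}\le\sum_{i=1}^\Lambda(1+\omega_i)u_{s-i}^2+2\Lambda\Gamma_t\,u[s-\Lambda,s)+\tfrac32\Lambda^2\Gamma_t^2. \tag{19}
$$

We sum (19) over $t$ and substitute it into (18). The intervals $[s-\Lambda,s)$ are disjoint, and the slot $j=s-i$ has $k_j=K-i$. Hence the net coefficient of each $u_j^2$ is at most

$$(2k_j+\Lambda-2K)_+-(2k_j-\Lambda)_+\le-2(k_j-\Lambda)_+ .$$

This yields the term $-2S_k$ in (17).

It remains to bound the terms with $\Gamma_t$. Each window contains at most two primal updates, and each primal update falls in at most two windows. By (5), $\Gamma_t$ is at most $\rho\,u[N-4D,N)$ plus $\sqrt\rho$ times the total length of these updates. Using (12) and $4D/K+1\le6D/\Lambda$, we get

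$$
\begin{aligned}
\Lambda\sum_t\Gamma_t^2&\preceq\Big(2\sqrt{\rho\Lambda S_\delta}+\rho D\sqrt{24S_u}\Big)^2\\
&\le\varepsilon^2\big(9S_\delta+216\varepsilon^2S_u\big)\ \preceq\ 10\varepsilon^2S_\delta .
\end{aligned}
$$

The last two terms of (19) thus sum to at most

$$
3\varepsilon\Lambda S_u+\Big(\frac1{3\varepsilon}+\frac32\Big)\Lambda^2\sum_t\Gamma_t^2\preceq(3.24+3.34+0.6)\,\varepsilon\Lambda S_\delta .
$$

This proves (17).

*Step 5: A lower bound on $\sum_t h_t$.* For the last $\Lambda$ slots of round $t$, (5) gives $\|x_n-z_t\|\le\sqrt\rho\,u[N-\Lambda-D,N)$. By (12), the sum of $\|x_n-z_t\|^2$ over these slots and over all rounds is

$$\preceq\rho(\Lambda+D)(2\Lambda+D)S_u\le9\varepsilon^2\tau S_u .$$

Moreover,

$$\|x_n-y_t\|^2\ge(1-3\varepsilon)\|\delta_t\|^2-\frac1{3\varepsilon}\|x_n-z_t\|^2 .$$

Using $K\ge\Lambda$ and $\|\delta_t\|^2\ge\|\delta_t\|_B^2/\beta$, we obtain

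$$\big((2-3\varepsilon)\tau-\Lambda\big)S_\delta-3\varepsilon\tau S_u\preceq\sum_th_t.$$

By (13), it follows that

$$(2\tau-\Lambda-6.3\,\varepsilon\tau)S_\delta\preceq\sum_th_t. \tag{20}$$

*Step 6: Combining the estimates.* Since $0\le2D-\Lambda\le2\tau$, (13) gives

$$(2D-\Lambda)S_a\preceq(2D-\Lambda+4\varepsilon\tau)S_\delta.$$

Now (14), (16), (17) and (20) yield

$$\big(2(\tau-D)-22.5\,\varepsilon\tau\big)S_\delta\preceq0 .$$

By (11), the coefficient is positive. Hence $S_\delta$ is bounded as $T\to\infty$, and by (13) so are $S_a$ and $S_u$. Since $S_\pi\le KS_u$, the sums $E_1,\dots,E_4$ are bounded as well.

Finally, the substitution in Step 2 bounds $Z_{t+1}-Z_t$ by $2K\sum_{j=N-D}^{N-1}a_j$ plus the round-$t$ terms of $E_1,\dots,E_4$. These bounds are nonnegative and summable. This proves (10).

### A.4 Convergence

By (10), $Z_t$ has a finite limit for every stationary point. In particular, the sequence $(y_t,q_{tK})$ is bounded. Let $(\bar y,\bar q)$ be the limit of a subsequence.

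Since $u_n\to0$, all views and snapshots used in the corresponding rounds tend to $\bar q$. Since also $\delta_t\to0$, continuity gives

$$\bar y=X(\bar y-M^T\bar q),\qquad\bar q=[\bar q+M\bar y-b]^+ .$$

The first equation says that $\bar y$ maximizes $F(\cdot,\bar q)$. The second gives feasibility and complementary slackness. Thus $(\bar y,\bar q)$ is a stationary point. For this stationary point, the limit of $Z_t$ is zero. Hence $y_t\to\bar y$ and $q_n\to\bar q$. *Q.E.D.*

## B Proof of Proposition 2

The auxiliary symbols of Appendix A are not used below. On $\mathcal N$, let $Y_t=y(t)-1/2$ and $W_n=q(n)-1$. Let $V_n$ and $\hat W_t$ be the values of $W$ that serve as the view and the snapshot. With $\operatorname{cl}$ denoting the projection onto $[-1/2,1/2]$, the algorithm is

$$
\begin{aligned}
W_{n+1}&=\max\{W_n+\rho\operatorname{cl}(Y_t-V_n),\,-1\},\\
Y_{t+1}&=Y_t+\beta\big(\operatorname{cl}(Y_t-\hat W_t)-Y_t\big).
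\end{aligned}\tag{21}
$$

Near the stationary point, this reads

$$W_{n+1}=W_n+\rho(Y_t-V_n),\qquad Y_{t+1}=Y_t-\beta\hat W_t. \tag{22}$$

### B.1 Part 1

Let $h=\lceil D/2\rceil$, so that $\rho=1/h$. Let $Y_t=0$, and let $W_n$, $n\ge-D$, be a triangular wave that moves between $1/4$ and $-1/4$ in steps of size $1/(4h)$.

Take as the view the most recent extreme value of $W$. Its age is at most $2h-1\le D$. Take as the snapshot a zero of $W$. One is always available, because zeros occur every $2h\le D+1$ slots. These sequences satisfy (21) and do not converge.

### B.2 Part 2

Let $\tau=K/\beta$, $\varepsilon=\sqrt{\rho\tau}$ and $\eta=\beta\varepsilon$. If $D>\lceil\tau\rceil$, replace $D$ by $\lceil\tau\rceil$. This only restricts the ages, and it leaves $\kappa_+=0$. We may thus assume that $\tau/2\le D\le2\tau$. All constants in $O(\cdot)$ below are absolute.

Choose $W_{-D}=\dots=W_0$ and $(Y_0,W_0)\ne(0,0)$. Every snapshot has age $D$. In round $t$, every view has age $\chi_tD$, where $\chi_t=1$ if $Y_tW_{tK}>0$ and $\chi_t=0$ otherwise.

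*Step 1: The state varies slowly.* Let $\zeta(n)=(Y_{\lfloor n/K\rfloor},W_n/\varepsilon)$ for $n\ge0$, and let $\zeta(n)=\zeta(0)$ for $n<0$. Let $\ell=\lceil2\tau\rceil\le3\tau$. By (21),

$$|W_{n+1}-W_n|\le\rho(|Y_t|+|V_n|),\qquad|Y_{t+1}-Y_t|\le\beta|\hat W_t| .$$

Hence the total variation of $\zeta$ on $[n-\ell,n]$ is at most $10\varepsilon\max_{[n-2\ell,n]}\|\zeta\|$.

For $\varepsilon\le1/40$, induction on $n$ now gives

$$\min_{[n-\ell,n]}\|\zeta\|\ge\tfrac12\max_{[n-\ell,n]}\|\zeta\|>0. \tag{23}$$

Indeed, (23) at time $n-\ell$ bounds the maximum over $[n-2\ell,n]$ by twice the maximum over $[n-\ell,n]$. The variation on $[n-\ell,n]$ is then at most half of the latter maximum.

*Step 2: Reduction to a planar recursion.* Suppose that the algorithm converges. Then (22) holds for all large $t$. Write $\zeta_t=\zeta(tK)=(Y_t,w_t)$ and $s_t=\|\zeta_t\|$.

By (23), within any fixed multiple of $\ell$ slots from $tK$, the values of $W$ are $O(\varepsilon s_t)$, and those of $Y$ are $Y_t+O(\varepsilon s_t)$. In this range, (22) therefore gives

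$$W_n=W_{tK}+\rho(n-tK)Y_t+O(\varepsilon^3s_t)=W_{tK}+O(\varepsilon^2s_t). \tag{24}$$

Insert (24) for the views, and sum (22) over round $t$. Since $\rho K=\eta\varepsilon$,

$$
w_{t+1}=(1-\eta\varepsilon)w_t+\eta b_1Y_t+\eta\chi_t\rho DY_t+O(\eta\varepsilon^3s_t), \tag{25}
$$

where $b_1=1-\rho(K-1)/2$.

We need the snapshot to one more order. For $n=tK-i$ with $1\le i\le D$, (22) and (24) give

$$Y_{\lfloor n/K\rfloor}-V_n=Y_t+\big(\beta\lceil i/K\rceil-1\big)W_{tK}+O(\varepsilon^2s_t).$$

Summing over $i$,

$$\hat W_{t-1}=W_{tK-D}=b_2W_{tK}-\rho DY_t+O(\varepsilon^4s_t),$$

where $b_2=1-\rho\sum_{i=1}^D(\beta\lceil i/K\rceil-1)$. Since $\beta\rho D=(1-\kappa)\eta\varepsilon$, shifting $t$ by one gives

$$
\big(1-(1-\kappa)\eta\varepsilon\big)Y_{t+1}=Y_t-\eta b_2w_{t+1}+O(\eta\varepsilon^3s_t). \tag{26}
$$

Both $b_1$ and $b_2$ are $1+O(\varepsilon^2)$, and they do not depend on $t$. Since $\eta\le\varepsilon$, (25) and (26) can be written as

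$$\zeta_{t+1}=A\zeta_t+(0,\ \eta\chi_t\rho DY_t)+O(\eta\varepsilon^3s_t). \tag{27}$$

The fixed matrix $A$ is the product of the two triangular matrices defined by (25) and (26). With $J(Y,w)=(-w,Y)$,

$$
A=\mathrm{Id}+\eta J+O(\eta\varepsilon),\qquad
\det A=\frac{1-\eta\varepsilon}{1-(1-\kappa)\eta\varepsilon}\ge1-2\kappa_+\eta\varepsilon .
$$

*Step 3: The oscillation does not decay.* Define the quadratic form

$$Q(\zeta)=\eta^{-1}\det(\zeta,A\zeta). \tag{28}$$

Its matrix is $\mathrm{Id}+O(\varepsilon)$, and $Q(A\zeta)=(\det A)\,Q(\zeta)$. We have $\chi_tY_tw_t=(Y_tw_t)_+$ and $\rho D\ge\varepsilon^2/2$. Hence (27) gives

$$
Q(\zeta_{t+1})\ge Q(\zeta_t)+\eta\varepsilon^2(Y_tw_t)_+-O\big(\eta(\kappa_+\varepsilon+\varepsilon^3)\big)s_t^2 .
$$

Let $m=\lceil2\pi/\eta\rceil$. By (27), one round rotates $\zeta_t$ by the angle $\eta$, up to an error $O(\eta\varepsilon s_t)$. For $0\le k\le m$, the vector $\zeta_{t+k}$ is thus the rotation of $\zeta_t$ by $k\eta$, up to an error $O(\varepsilon s_t)$. It follows that

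$$
\sum_{k=0}^{m-1}\eta\,(Y_{t+k}w_{t+k})_+=\Big(\int_0^{2\pi}(\cos\phi\sin\phi)_+\,d\phi+O(\varepsilon)\Big)s_t^2=(1+O(\varepsilon))s_t^2 .
$$

Consequently,

$$Q(\zeta_{t+m})\ge Q(\zeta_t)+\big(\varepsilon^2-O(\kappa_+\varepsilon+\varepsilon^3)\big)s_t^2 .$$

If $C_0$ is large enough and $\varepsilon_0$ is small enough, then $C_0\kappa_+\le\varepsilon\le\varepsilon_0$ implies $Q(\zeta_{t+m})\ge Q(\zeta_t)$ for all large $t$. By (23), $Q(\zeta_t)>0$. This contradicts $\zeta_t\to0$. *Q.E.D.*

## C Proof of Proposition 4

Fix an integer $m>K/\beta$. Take $2m$ links and $2m$ classes. Class $i$ has one path, which uses every link except link $i$. Let

$$\lambda_i=\mu_i=r_i=v_i=\nu_i=1,\qquad U_i(p)=p,\qquad R^l=(2m-1)/2,\qquad\alpha^l=\alpha .$$

Let $\sigma_i=1$ for $i\le m$ and $\sigma_i=-1$ for $i>m$. We consider states of the form

$$y_i=\tfrac12+\sigma_iY,\qquad q^l=\tfrac1{2m-1}-\sigma_lW,$$

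with $Y$ and $W$ so small that no projection is active. The cost of path $i$ is then $1+\sigma_iW$. Step A1 preserves this form, and it gives $W_{n+1}=W_n+\alpha(Y_t-W_n)$.

In step A2, at time $N=(t+1)K$, we use one of two modes. In mode $\chi=0$, all readings are current. In mode $\chi=1$, class $i$ reads the $m$ links with $\sigma_l=-\sigma_i$ with age one, and the other links with age zero. Both modes preserve the form of the state, and

$$
\begin{aligned}
W_N&=Y_t-(1-\alpha)^K(Y_t-W_{tK}),\\
Y_{t+1}&=Y_t-\beta W_N+\chi\beta m\alpha(1-\alpha)^{K-1}(Y_t-W_{tK}).
\end{aligned}
$$

Let $\varepsilon=\sqrt{\alpha K/\beta}$, $\eta=\beta\varepsilon$ and $\zeta_t=(Y_t,W_{tK}/\varepsilon)$. Then $\zeta_{t+1}=A_\chi\zeta_t$, where

$$A_\chi=\mathrm{Id}+\eta J+O(\alpha),$$

$$\det A_\chi=(1-\alpha)^{K-1}(1-\alpha+\chi\beta m\alpha)=1+(\chi\beta m-K)\alpha+O(\alpha^2).$$

Here the constants may depend on $K$, $\beta$ and $m$. For small $\alpha$, we have $0<\det A_0<1<\det A_1$.

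Define $Q_\chi$ from $A_\chi$ as in (28). Then $Q_\chi(\zeta)=(1+O(\sqrt\alpha))\|\zeta\|^2$, and each round in mode $\chi$ multiplies $Q_\chi$ by $\det A_\chi$.

Start with $\|\zeta_0\|=s>0$. Use mode 1 until $\|\zeta_t\|\ge2s$, then use mode 0 until $\|\zeta_t\|\le s$, and repeat. Since $\zeta_t$ never vanishes, each phase ends after finitely many rounds. For small $\alpha$, we have $\|\zeta_t\|\le3s$ throughout, so no projection becomes active if $s$ is small. The norm of $\zeta_t$ is at most $s$ infinitely often and at least $2s$ infinitely often. Hence the algorithm does not converge. *Q.E.D.*
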